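\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Nt}{\widetilde{\mathcal N}}
\newcommand{\HS}{\mathrm{HS}}
\allowdisplaybreaks

\title{Coefficient-based Distribution Regression with Arbitrary H\"older Kernels: Minimax Rates in Both Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\ell^2$ coefficient regularization for regression on probability measures, given $m$ labelled bags of $N$ points each. For indefinite kernels, optimal rates have so far required a structural condition on the singular functions of the integral operator, which forces this operator to be of trace class. We remove the condition. For an arbitrary bounded $h$-H\"older kernel with singular values $O(\ell^{-\alpha})$ and a regression function of regularity $0<r\le2$, the algorithm converges at the rate
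\[
m^{-\frac{\alpha r}{2\alpha r+1}}+m^{-\frac r2}+N^{-\frac h2\min\{r,1\}},
\]
and we prove that this is the minimax rate. Refitting the residuals extends the result to all $r>0$. Our bounds hold along a scale of conditions joining the general case to the setting of Mao, Shi and Guo. On the whole scale we determine the smallest bag size for which the classical one-stage rate is attainable. It depends differently on the smoothness of the kernel in its two arguments.
\end{abstract}

\section{Introduction}

In distribution regression (DR) the input of a regression problem is a probability measure, and this measure is seen only through a sample. Let $\mathcal X$ be a compact metric space. The first stage of sampling produces i.i.d.\ pairs $(x_i,y_i)_{i=1}^m$, where $x_i$ is a Borel probability measure on $\mathcal X$ and $y_i\in\R$. Given these pairs, the second stage produces independent points $x_{i,j}\sim x_i$, $1\le j\le N$. The learner receives $\hat D=\{(\{x_{i,j}\}_{j=1}^N,y_i)\}_{i=1}^m$.

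A Mercer kernel $k$ on $\mathcal X$ represents a measure $x$ by its mean embedding $\mu_x=\int k(\cdot,\xi)\,dx(\xi)$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. Let $X_\mu$ be the set of all such embeddings, and put
\[
u_i=\mu_{x_i},\qquad \hat u_i=\frac1N\sum_{j=1}^Nk(\cdot,x_{i,j}).
\]
We write $\rho$ for the law of $(\mu_x,y)$, $\rho_{X_\mu}$ for its first marginal, and $\|\cdot\|_\rho$ for the norm of $L^2=L^2_{\rho_{X_\mu}}$. The aim is to estimate the regression function $f_\rho(u)=\E[y\mid\mu_x=u]$ in this norm.

Given a second kernel $K:X_\mu\times X_\mu\to\R$, the coefficient-based estimator is $f_{\hat D}=f_{\hat a}$, where
\begin{equation}\label{eq:alg}
f_a=\frac1m\sum_{j=1}^ma_jK(\cdot,\hat u_j),\qquad
\hat a=\arg\min_{a\in\R^m}\Big\{\frac1m\sum_{i=1}^m\big(f_a(\hat u_i)-y_i\big)^2+\frac\lambda m\sum_{j=1}^ma_j^2\Big\}.
\end{equation}
This is the algorithm of Mao, Shi and Guo \cite{MSG}, with the coefficients multiplied by $m$. We also consider its iterates, as in iterated Tikhonov regularization \cite{BPR}. Put $f^1_{\hat D}=f_{\hat D}$, and obtain $f^{T+1}_{\hat D}$ by adding to $f^T_{\hat D}$ the output of \eqref{eq:alg} for the labels $y_i-f^T_{\hat D}(\hat u_i)$.

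Problem \eqref{eq:alg} is convex for every $K$, whether or not $K$ is symmetric or positive semi-definite. The theory of optimal rates is more restrictive. Let $(\sigma_\ell,\phi_\ell,\psi_\ell)$ be the singular system of the integral operator $L_K$. The optimal rates of \cite{GS} for one-stage sampling and of \cite{MSG} for DR assume that
\begin{equation}\label{eq:struct}
\sup_{u\in X_\mu}\sum_\ell\sigma_\ell\phi_\ell(u)^2<\infty,\qquad \sup_{u\in X_\mu}\sum_\ell\sigma_\ell\psi_\ell(u)^2<\infty .
\end{equation}
This condition supplies two auxiliary RKHSs, and \cite{MSG} further assumes that the sections of $K$ are $h$-H\"older in their norms. If $\sigma_\ell=O(\ell^{-\alpha})$ and $f_\rho$ has regularity $\frac12\le r\le2$, the main theorem of \cite{MSG} gives the rate $m^{-\alpha r/(2\alpha r+1)}$, up to a possible logarithm, with bags of size
\begin{equation}\label{eq:oldN}
N=m^{\frac{3\alpha+2\alpha r}{h(2\alpha r+1)}}\log m .
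\end{equation}
Both hypotheses on $K$ involve the unknown marginal. Moreover, \eqref{eq:struct} fails for a kernel as simple as Epanechnikov's (Example \ref{ex}).

We show that boundedness and ordinary H\"older continuity of $K$ suffice, and that \eqref{eq:alg} is minimax optimal in $m$ and $N$ simultaneously over this class. The classical rate survives exactly when $r\ge1-\frac1{2\alpha}$. Under the hypotheses of \cite{MSG}, the same analysis removes the restriction $r\ge\frac12$ and deletes both the term $3\alpha$ and the logarithm from \eqref{eq:oldN}.

Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with the literature. Section \ref{sec:prelim} develops the error decomposition, and Section \ref{sec:proofs} proves the main results. The proofs of the auxiliary statements are in the Appendix.

\section{Main Results}\label{sec:main}

Throughout, $m\ge2$ and $N\ge1$. Distances in $X_\mu$ are those of $\mathcal H_k$.

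\begin{assumption}\label{a:data}
We have $|y|\le M$ almost surely, $\sup_\xi k(\xi,\xi)\le B_k$, and $\E[y\mid x]=f_\rho(\mu_x)$.
\end{assumption}

The last condition is automatic when $\mu_x$ determines $x$, for instance when $k$ is characteristic. That identification is implicit in \cite{MSG}, where the two-stage model is specified through $\rho$ alone.

\begin{assumption}[H\"older continuity]\label{a:holder}
There are $\kappa>0$ and $h_1,h_2\in(0,1]$ such that for all $u,u',v,v'\in X_\mu$,
\[
|K(u,v)|\le\kappa,\qquad |K(u,v)-K(u',v')|\le\kappa\big(\|u-u'\|^{h_2}+\|v-v'\|^{h_1}\big).
\]
\end{assumption}

We number the exponents as in \cite{MSG} and put $h=\min\{h_1,h_2\}$. The operator $L_Kg=\int K(\cdot,v)g(v)\,d\rho_{X_\mu}(v)$ is Hilbert--Schmidt on $L^2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its positive singular values, with orthonormal systems satisfying $L_K\psi_\ell=\sigma_\ell\phi_\ell$ and $L_K^*\phi_\ell=\sigma_\ell\psi_\ell$. Set $L_0=(L_KL_K^*)^{1/2}$ and $L_1=(L_K^*L_K)^{1/2}$. Under \eqref{eq:struct} these are the operators $L_{K_0}$ and $L_{K_1}$ of \cite{MSG}.

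\begin{assumption}[regularity condition]\label{a:source}
$f_\rho=L_0^rg_\rho$ for some $r>0$ and $\|g_\rho\|_\rho\le c_\rho$.
\end{assumption}

These three assumptions are enough for an error bound. To take advantage of further structure when it is present, we introduce a parameter $s$. For $q\in\{0,1\}$ let $\|f\|_{q,s}=\inf\{\|g\|_\rho:f=L_q^sg\}$, where $L_q^0=I$.

\begin{definition}\label{def}
Let $0\le s\le\frac12$. The kernel $K$ has \emph{order $s$} if for all $u,u',v,v'\in X_\mu$,
\begin{gather*}
\|K(\cdot,v)\|_{0,s}\le\kappa,\qquad \|K(\cdot,v)-K(\cdot,v')\|_{0,s}\le\kappa\|v-v'\|^{h_1},\\
\|K(u,\cdot)\|_{1,s}\le\kappa,\qquad \|K(u,\cdot)-K(u',\cdot)\|_{1,s}\le\kappa\|u-u'\|^{h_2},\\
|K(u,v)-K(u',v)-K(u,v')+K(u',v')|\le2\kappa\big(\|u-u'\|^{h_2}\|v-v'\|^{h_1}\big)^{\frac1{2-2s}}.
\end{gather*}
\end{definition}

The two endpoints are the cases of main interest.
\begin{itemize}
\item \emph{Every kernel satisfying Assumption \ref{a:holder} has order $0$, for every marginal.} The first two lines are immediate. The mixed difference is at most $2\kappa\min\{\|u-u'\|^{h_2},\|v-v'\|^{h_1}\}$, which gives the third.
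\item \emph{The hypotheses of \cite[Theorem 1]{MSG} imply Assumption \ref{a:holder} and order $\frac12$}, after enlarging $\kappa$. Indeed, the norms $\|\cdot\|_{q,1/2}$ are those of the two auxiliary RKHSs, so the first two lines are \eqref{eq:struct} and the H\"older assumption of \cite{MSG}. By \cite[Lemma 4.1]{MSG}, $K(u,v)=\sum_\ell\sigma_\ell\phi_\ell(u)\psi_\ell(v)$ pointwise, and the Cauchy--Schwarz inequality gives the remaining bounds.
\end{itemize}

We measure capacity by
\[
\Nt(\lambda)=\sum_\ell\frac{\sigma_\ell^2}{\sigma_\ell^2+\lambda},
\]
which is at most $\kappa^2/\lambda$ for every bounded kernel. Below, $C,C_0,C_1,c$ denote positive constants that depend only on $T$ and on the constants and exponents in the assumptions, and $A\lesssim B$ means $A\le CB$.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{a:data}--\ref{a:source} hold with $0<r\le2T$ and that $K$ has order $s$. There is $C_0\ge1$ with the following property. If $0<\delta<1$ and
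\begin{equation}\label{eq:lambda}
C_0\Big(\frac{\log(2m/\delta)}m+N^{-h}\Big)\le\lambda^{1-s}\le1,
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|f^T_{\hat D}-f_\rho\|_\rho\lesssim\sqrt{\frac{\Nt(\lambda)+\log(2/\delta)}m}+\lambda^{\frac r2}+N^{-\frac{h_2}2}+\lambda^{\frac s2}\bigg(N^{-\frac{h_1}2}+\sqrt{\frac{\log(2m/\delta)}m}\bigg).
\end{equation}
\end{theorem}

Explicit rates follow from a decay condition.

\begin{assumption}\label{a:decay}
$\sigma_\ell\le c_\alpha\ell^{-\alpha}$ for all $\ell$, where $\alpha\ge\frac1{2-2s}$.
\end{assumption}

The endpoint value of $\alpha$ imposes nothing, since order $s$ implies $\sum_\ell\sigma_\ell^{2-2s}\le\kappa^2$. Put $\bar r=\min\{r,1\}$, and for $\varepsilon>0$ define
\begin{align*}
\mathcal R^-(\varepsilon)&=m^{-\frac{\alpha r}{2\alpha r+1}}+N^{-\frac{h_2}2\min\{\frac r{1-s},1\}}+\big(m^{-\alpha s}\varepsilon\big)^{\frac{\bar r}{1+2\alpha s\bar r}},\\
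\mathcal R(\varepsilon)&=\mathcal R^-(\varepsilon)+\varepsilon^{\frac{\bar r}{1-s}}.
\end{align*}
The critical bag size will be $m^\zeta$, where
\begin{equation}\label{eq:zeta}
\zeta=\frac{2\alpha}{2\alpha r+1}\max\Big\{\frac{\max\{r,1\}-s}{h_1},\ \frac{\max\{r,1-s\}}{h_2}\Big\}.
\end{equation}

\begin{corollary}\label{cor:rates}
Add Assumption \ref{a:decay} to the assumptions of Theorem \ref{th:main}, and let $0<\delta<1$.
\begin{enumerate}
\item[(i)] Let $\varepsilon_\delta=N^{-h_1/2}+\sqrt{\log(2m/\delta)/m}$. For the $\lambda$ specified in the proof, with probability at least $1-\delta$,
\[
\|f^T_{\hat D}-f_\rho\|_\rho\lesssim\mathcal R(\varepsilon_\delta)+\sqrt{\log(2/\delta)/m}.
\]
\item[(ii)] Let $r>1-s-\frac1{2\alpha}$, $N\ge m^\zeta$ and $\lambda=4C_0^2m^{-\frac{2\alpha}{2\alpha r+1}}$. For all $m\ge m_0(\delta)$, with probability at least $1-\delta$,
\[
\|f^T_{\hat D}-f_\rho\|_\rho\lesssim m^{-\frac{\alpha r}{2\alpha r+1}}.
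\]
\end{enumerate}
\end{corollary}

For general kernels, a different argument removes the logarithm from \eqref{eq:lambda}.

\begin{theorem}\label{th:exp}
Suppose that Assumptions \ref{a:data}--\ref{a:source} hold with $0<r\le1$. If $\max\{m^{-1},N^{-h}\}\le\lambda\le1$, then
\[
\E\|f_{\hat D}-f_\rho\|_\rho^2\lesssim\lambda^r+\frac{\Nt(\lambda)+1}m .
\]
\end{theorem}

We turn to lower bounds. An estimator may use $\mathcal X$, $k$, $K$ and all the constants, but it sees $\rho$ only through $\hat D$.

\begin{theorem}\label{th:lower}
Fix $r,s,\alpha,h_1,h_2$ as above and positive constants $M,B_k,\kappa,c_\rho,c_\alpha$. Put $\varepsilon_*=N^{-h_1/2}+m^{-1/2}$. There is $c>0$ such that the following hold for all $m$ and $N$.
\begin{enumerate}
\item[(i)] There are a finite space $\mathcal X$, a characteristic kernel $k$, a kernel $K$ and finitely many laws $\rho$, under each of which Assumptions \ref{a:data}--\ref{a:decay} hold and $K$ has order $s$, such that every estimator $\hat f$ satisfies
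\[
\max_\rho\Prob\big(\|\hat f-f_\rho\|_\rho\ge c\,\mathcal R^-(\varepsilon_*)\big)\ge c.
\]
In particular, the rate $m^{-\alpha r/(2\alpha r+1)}$ is attainable over the class only if $r\ge1-s-\frac1{2\alpha}$ and $N$ is at least of order $m^\zeta$.
\item[(ii)] The same statement holds with $\mathcal R$ in place of $\mathcal R^-$ for estimators taking values in $\operatorname{span}\{K(\cdot,\hat u_j):j\le m\}$.
\end{enumerate}
\end{theorem}

Thus the exponent \eqref{eq:zeta} cannot be lowered by any method. By part (ii), no other penalty on the coefficients, and no data-dependent choice of $\lambda$, improves Corollary \ref{cor:rates}(i) by more than a logarithmic factor. For $s=0$ the quantities $\mathcal R$ and $\mathcal R^-$ have the same order, and the answer is complete.

\begin{corollary}[arbitrary H\"older kernels]\label{cor:minimax}
Suppose that Assumptions \ref{a:data}--\ref{a:decay} hold with $r>0$ and $\alpha\ge\frac12$, and let $T=\lceil r/2\rceil$. For each $0<\delta<1$ there is $C_\delta$, independent of $m$ and $N$, such that for a suitable $\lambda$, with probability at least $1-\delta$,
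\[
\|f^T_{\hat D}-f_\rho\|_\rho\le C_\delta\Big(m^{-\frac{\alpha r}{2\alpha r+1}}+m^{-\frac r2}+N^{-\frac h2\min\{r,1\}}\Big).
\]
This rate is minimax optimal over all estimators, in the sense of Theorem \ref{th:lower}(i).
\end{corollary}

\begin{example}\label{ex}
Let $\mathcal X$ have $n+1\ge4$ points and let $k(\xi,\xi')=\mathbf 1\{\xi=\xi'\}$, so that $X_\mu$ is an $n$-dimensional simplex. Let $\rho_{X_\mu}$ be uniform, and let $K(u,v)=(1-\|u-v\|^2/\varrho^2)_+$ with $\varrho$ smaller than the inradius. Then $\sum_\ell\sigma_\ell=\infty$, so \eqref{eq:struct} fails. Assumptions \ref{a:holder} and \ref{a:decay} hold with $h=1$, $s=0$ and $\alpha=\frac{n+3}{2n}$. Hence Corollary \ref{cor:minimax} gives the rate $m^{-\alpha r/(2\alpha r+1)}$ for every $r\ge\frac3{n+3}$ and $N\ge m^\zeta$.
\end{example}

\section{Related work}\label{sec:related}

The closest work is \cite{MSG}, whose setting falls under $s=\frac12$, $T=1$. The second-stage term in its Theorem 1 is, apart from logarithms, $\lambda^{-3/4}N^{-h/2}(1+\lambda^{-1}N^{-h/2})$. In \eqref{eq:main} it becomes $N^{-h_2/2}+\lambda^{1/4}N^{-h_1/2}$. Nothing is lost in the first stage, because $\Nt(\lambda)\le2\sum_\ell\sigma_\ell/(\sigma_\ell+\sqrt\lambda)$ and $\lambda^{1/4}\sqrt{\log m/m}\lesssim\lambda+m^{-1/2}$. The restriction involving $N$ in \eqref{eq:lambda} excludes only values for which the earlier bound is no better than the trivial one, $O(\lambda^{-1/2})$.

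For positive semi-definite H\"older kernels, Szab\'o et al.\ \cite{Szabo} obtain the one-stage rate for ridge regression with $N=m^{(\alpha+2\alpha r)/(h(2\alpha r+1))}\log m$. Fang, Guo and Zhou \cite{FGZ} remove the logarithm, and M\"ucke \cite{Mucke} obtains the same exponent for stochastic gradient descent. Dong and Sun \cite{DS} treat \eqref{eq:alg} with a Mercer kernel. For $\alpha=2$ and $r=h=1$, the bag size is $m^2\log m$ in \cite{MSG} and $m^{6/5}$ in \cite{FGZ}, whereas \eqref{eq:zeta} gives $m^{4/5}$ for every $s$. Bachoc et al.\ \cite{Bachoc} improve on \cite{Szabo} for the Gaussian kernel by using the near-unbiasedness of empirical embeddings. Their result concerns one smooth kernel and is not constrained by Theorem \ref{th:lower}. The recent analysis of noisy covariates by Kim and Kim \cite{KK} also requires a Mercer kernel.

In the one-stage setting, Sun and Wu \cite{SW} prove capacity-independent rates for \eqref{eq:alg} with general continuous kernels. Condition \eqref{eq:struct} is used by Wu \cite{Wu} and by Guo and Shi \cite{GS}, who obtain optimal rates under it. We know of no earlier minimax result without such a condition. Our upper bounds cover the one-stage case on setting $\hat u_i=u_i$ and $N=\infty$.

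Algorithm \eqref{eq:alg} resembles regression with the random features $K(\cdot,\hat u_j)$ \cite{RR,NM}. The threshold $r>1-\frac1{2\alpha}$ is, in our parametrization, the condition under which Nguyen and M\"ucke \cite{NM} obtain optimal rates. In that theory the features are drawn from a known law, independently of the data, and their number is chosen by the user. Here they are the $m$ noisy inputs themselves.

Several ideas are borrowed. The boundedness conditions in Definition \ref{def} are a two-sided form of the embedding condition of Fischer and Steinwart \cite{FS}. The proof of Theorem \ref{th:exp} follows the leave-one-out approach to ridge regression \cite{Zhang,MR}, adapted to delete a row and a column at once. The lower bounds combine Assouad's lemma with Shamir's secret sharing scheme \cite{Shamir}.

Two gaps remain when $s>0$. The upper bound carries a logarithm if $r\le1-s-\frac1{2\alpha}$, and the last term of $\mathcal R$ is proved necessary only for estimators in the span of the sampled sections. We also stress that Theorem \ref{th:lower} is a worst-case statement over the class: its kernels depend on $m$ and $N$.

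\section{Preliminary Results and Error Decomposition}\label{sec:prelim}

Without \eqref{eq:struct}, the auxiliary RKHSs of \cite{GS,MSG} are not available. We work instead with the kernel matrix, which we split at the singular value $\sqrt\lambda$.

\subsection{Preliminary Results}

Let $0<\lambda\le1$ and put
\begin{gather*}
\tau=\sqrt\lambda,\qquad p=\tau^{s-1},\qquad \theta=p(\eta_0+\eta_1+\eta_2),\\
\eta_0=\sqrt{\log(2m/\delta)/m},\qquad\eta_1=N^{-h_1/2},\qquad\eta_2=N^{-h_2/2}.
\end{gather*}
Condition \eqref{eq:lambda} gives $\theta\le3C_0^{-1/2}$. The phrase \emph{with high probability} means with probability at least $1-C\delta$. We write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors. Unless stated otherwise, $\R^m$ carries the inner product $\langle a,b\rangle_m=\frac1m\sum_ia_ib_i$.

We use the following known inequalities, in which $C$ is absolute.

\begin{lemma}\label{lem:tools}
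\begin{enumerate}
\item[(a)] (Bernstein.) For at most $m$ independent variables $0\le Z_i\le b$ with $\E Z_i\le v$, with probability at least $1-\delta$ we have $\frac1m\sum_iZ_i\le2v+Cb\log(1/\delta)/m$.
\item[(b)] (\cite[Lemma 1]{Oliveira}.) Let $\xi_1,\dots,\xi_m$ be i.i.d.\ in a separable Hilbert space, with $\|\xi_i\|^2\le b$ and $\|\E\,\xi_i\otimes\xi_i\|\le v$. With probability at least $1-\delta$,
\[
\Big\|\frac1m\sum_i\xi_i\otimes\xi_i-\E\,\xi_1\otimes\xi_1\Big\|\le C\big(\sqrt{vb}\,\eta_0+b\eta_0^2\big).
\]
\item[(c)] (\cite[Theorem 1]{dlPMS}.) Let $(u_i)$ be independent, let $(u_i')$ be an independent copy, and let the functions $H_{ij}$ take values in a Banach space. For all $t>0$,
\[
\Prob\Big(\Big\|\sum_{i\ne j}H_{ij}(u_i,u_j)\Big\|\ge t\Big)\le C\,\Prob\Big(C\Big\|\sum_{i\ne j}H_{ij}(u_i,u_j')\Big\|\ge t\Big).
\]
\item[(d)] (\cite{HKZ}.) Let $\epsilon\in\R^m$ have independent centered entries bounded by $b$, and let $V$ be a linear map from $\R^m$ to a Hilbert space. With probability at least $1-\delta$,
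\[
\|V\epsilon\|\le Cbm^{-1/2}\big(\|V\|_\HS+\|V\|\sqrt{\log(1/\delta)}\big).
\]
\item[(e)] (\cite[Theorem 3.5]{Pinelis}.) The average of $N$ independent centered Hilbert space valued vectors of norm at most $b$ has norm at least $t$ with probability at most $2e^{-Nt^2/(2b^2)}$.
\end{enumerate}
\end{lemma}

Let $\Delta_i=\|\hat u_i-u_i\|$. Then $\E[\Delta_i^2\mid x_i]\le B_k/N$. Part (e) with $b=2\sqrt{B_k}$ gives $\E\exp(N\Delta_i^2/(16B_k))\le3$. By independence and Markov's inequality, $\frac1m\sum_i\Delta_i^2\le48B_k/N$ outside an event of probability $3^me^{-3m}\le e^{-m}$. If $\theta\le1$, then $\eta_0\le1$ and $e^{-m}\le\delta$. By Jensen's inequality we then have, with high probability,
\begin{equation}\label{eq:bags}
\frac1m\sum_i\Delta_i^{2t}\lesssim N^{-t}\qquad(0<t\le1).
\end{equation}

Let $d$ be the number of singular values exceeding $\tau$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. Note that
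\begin{equation}\label{eq:d}
d+\tau^{-2}\sum_{\ell>d}\sigma_\ell^2\le2\Nt(\lambda).
\end{equation}
Define the singular functions at every point of $X_\mu$ by $\phi_\ell(u)=\sigma_\ell^{-1}\langle K(u,\cdot),\psi_\ell\rangle_\rho$ and $\psi_\ell(v)=\sigma_\ell^{-1}\langle K(\cdot,v),\phi_\ell\rangle_\rho$. Write $\phi=(\phi_\ell)_{\ell\le d}$, $\psi=(\psi_\ell)_{\ell\le d}$ and
\[
Q(u,v)=K(u,v)-\phi(u)^\top\Sigma\psi(v).
\]
The integral operator of $Q$ satisfies $\|L_Q\|\le\tau$ and $L_Q\psi_\ell=0$ for $\ell\le d$.

\begin{lemma}\label{lem:point}
Let $K$ satisfy Assumption \ref{a:holder} and have order $s$. Put $\varpi_1=\|v-v'\|^{h_1}$ and $\varpi_2=\|u-u'\|^{h_2}$. Then
\begin{gather*}
|\psi(v)|\lesssim p,\qquad\|Q(\cdot,v)\|_\rho\lesssim\tau p,\qquad|Q(u,v)|\lesssim\tau p^2,\\
|\psi(v)-\psi(v')|\lesssim p\varpi_1,\quad\|Q(\cdot,v)-Q(\cdot,v')\|_\rho\lesssim\tau p\varpi_1,\quad|Q(u,v)-Q(u,v')|\lesssim\tau p^2\varpi_1.
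\end{gather*}
The same bounds hold in the first argument, with $\phi$ and $\varpi_2$. Moreover,
\[
|Q(u,v)-Q(u',v)-Q(u,v')+Q(u',v')|\lesssim(\varpi_1\varpi_2)^{\frac1{2-2s}}+\tau p^2\varpi_1\varpi_2.
\]
\end{lemma}

For $z\in\R^d$ and $a\in\R^m$ define
\begin{gather*}
Jz=\sum_{\ell\le d}z_\ell\phi_\ell\in L^2,\qquad(\hat\Phi z)_i=\phi(\hat u_i)^\top z,\qquad(\hat\Psi z)_i=\psi(\hat u_i)^\top z,\\
\hat Aa=f_a\in L^2,\qquad\hat Fa=\frac1m\sum_ja_jQ(\cdot,\hat u_j)\in L^2,
\end{gather*}
and let $\hat G=\frac1m[K(\hat u_i,\hat u_j)]_{i,j}$ and $\hat E=\frac1m[Q(\hat u_i,\hat u_j)]_{i,j}$. The map $J$ is an isometry, and
\begin{equation}\label{eq:split}
\hat A=J\Sigma\hat\Psi^*+\hat F,\qquad\hat G=\hat\Phi\Sigma\hat\Psi^*+\hat E.
\end{equation}

\subsection{Error Decompositions and Key Results}

Let $W=\lambda I+\hat G^*\hat G$ and $P=\lambda W^{-1}$. The coefficients of the iterates satisfy $a^{T+1}=Pa^T+W^{-1}\hat G^*\mathbf y$ with $a^0=0$, where $\mathbf y=(y_i)_i$. Hence $f^T_{\hat D}=\hat AS\mathbf y$, where
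\begin{equation}\label{eq:S}
S=(I+P+\dots+P^{T-1})W^{-1}\hat G^*,\qquad S\hat G=I-P^T,\qquad\|W^{1/2}S\|\le T.
\end{equation}
Put $\mathbf f=(f_\rho(u_i))_i$ and $\epsilon=\mathbf y-\mathbf f$. For every $w\in\R^m$,
\begin{equation}\label{eq:decomp}
f^T_{\hat D}-f_\rho=\hat AS\epsilon+\hat AS(\mathbf f-\hat Gw)-\hat AP^Tw+(\hat Aw-f_\rho).
\end{equation}

The first key result says that \eqref{eq:split} is close to a singular value decomposition truncated at level $\tau$, although the rows and columns of $\hat G$ come from the same noisy sample.

\begin{proposition}\label{prop:matrix}
Suppose that Assumptions \ref{a:data} and \ref{a:holder} hold, $K$ has order $s$, and $\theta\le1$. With high probability,
\begin{gather}
\|\hat\Phi^*\hat\Phi-I\|+\|\hat\Psi^*\hat\Psi-I\|\lesssim\theta,\label{eq:gram}\\
\|\hat E\|+\|\hat F\|\lesssim\tau,\qquad\|\hat F\|_\HS^2\lesssim\tau^2(\Nt(\lambda)+1),\label{eq:tail}\\
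\|\hat E\hat\Psi\|+\|\hat E^*\hat\Phi\|+\|\hat F\hat\Psi\|\lesssim\tau\theta.\label{eq:cross}
\end{gather}
\end{proposition}

The next result is a deterministic consequence. Let $z_0=(\langle f_\rho,\phi_\ell\rangle_\rho)_{\ell\le d}$.

\begin{proposition}\label{prop:det}
Suppose that Assumption \ref{a:source} holds with $r\le2T$, that \eqref{eq:gram}--\eqref{eq:cross} hold with $\theta\le1$, and that the left side of \eqref{eq:gram} is at most $\frac12$. Then
\begin{equation}\label{eq:compare}
\|\hat AW^{-1/2}\|\lesssim1,\qquad\|\hat AW^{-1/2}\|_\HS^2\lesssim\Nt(\lambda)+1,
\end{equation}
and there is $w\in\R^m$ such that
\begin{equation}\label{eq:w}
\|\hat Aw-Jz_0\|_\rho+\|\hat Gw-\hat\Phi z_0\|_m+\|W^{1/2}P^Tw\|_m\lesssim\tau^r+\tau\theta.
\end{equation}
\end{proposition}

Theorem \ref{th:exp} rests on the following inequality. Removing an observation from \eqref{eq:alg} removes both an equation and a feature.

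\begin{proposition}\label{prop:loo}
Let $G$ be a square matrix of size $m+1$ with entries bounded by $\kappa/m$, let $\lambda\ge1/m$, and let $\mathbf y\in\R^{m+1}$. Let $a$ minimize $|\mathbf y-Ga|^2+\lambda|a|^2$. Let $a^{-i}$ solve the same problem with $y_i$, row $i$ and column $i$ deleted, and set $a^{-i}_i=0$. Then
\[
\big(y_i-(Ga^{-i})_i\big)^2\le4(1+2\kappa^2)^2\Big[\big(y_i-(Ga)_i\big)^2+\lambda a_i^2\Big].
\]
\end{proposition}

For the lower bounds we need well separated measures carrying information that a bag does not reveal.

\begin{lemma}\label{lem:hide}
For every finite set $\Omega$ there are a finite set $\mathcal X'$ and disjoint nonempty finite families $\mathcal C_\omega$, $\omega\in\Omega$, of probability vectors on $\mathcal X'$ with two properties. Distinct members of $\bigcup_\omega\mathcal C_\omega$ are at Euclidean distance at least $(2N)^{-1/2}$. If $x$ is uniform on $\mathcal C_\omega$, the law of a sample of size $N$ from $x$ does not depend on $\omega$.
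\end{lemma}

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}

Take $C_0$ so large that $\theta\le1$ and the bound in \eqref{eq:gram} is at most $\frac12$. We work on the event where \eqref{eq:bags} and Proposition \ref{prop:matrix} hold, and use in \eqref{eq:decomp} the vector $w$ of Proposition \ref{prop:det}.

By \eqref{eq:S} and \eqref{eq:compare}, $\|\hat AS\|\lesssim1$ and $\|\hat AS\|_\HS^2\lesssim\Nt(\lambda)+1$. Given all the measures $x_i$ and all the bags, the $\epsilon_i$ are independent, centered and bounded by $2M$. Lemma \ref{lem:tools}(d) gives, with high probability,
\begin{equation}\label{eq:noise}
\|\hat AS\epsilon\|_\rho\lesssim\sqrt{(\Nt(\lambda)+\log(2/\delta))/m}.
\end{equation}

Let $f_d(u)=\phi(u)^\top z_0$. Assumption \ref{a:source} gives $\|f_\rho-f_d\|_\rho\le c_\rho\tau^r$. If $K(u,\cdot)=L_1^sg$, then
\[
f_d(u)=\sum_{\ell\le d}\sigma_\ell^{r+s-1}\langle g_\rho,\phi_\ell\rangle_\rho\langle g,\psi_\ell\rangle_\rho ,
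\]
and $\sigma_\ell^{r+s-1}\lesssim1+\tau^rp$ because $\tau<\sigma_\ell\le\kappa$. The same formula applies to differences of sections. Therefore
\[
|f_d(u)|\lesssim1+\tau^rp,\qquad|f_d(u)-f_d(u')|\lesssim(1+\tau^rp)\|u-u'\|^{h_2}.
\]
Apply Lemma \ref{lem:tools}(a) to $(f_\rho-f_d)^2(u_i)$, and apply \eqref{eq:bags} to $f_d(u_i)-f_d(\hat u_i)$. Since $p(\eta_0+\eta_2)\le1$, with high probability
\begin{equation}\label{eq:labels}
\begin{aligned}
\|\mathbf f-\hat\Phi z_0\|_m&\lesssim\tau^r+(1+\tau^rp)\big(\sqrt{\log(2/\delta)/m}+\eta_2\big)\\
&\lesssim\tau^r+\sqrt{\log(2/\delta)/m}+\eta_2.
\end{aligned}
\end{equation}
By \eqref{eq:compare}, \eqref{eq:w} and \eqref{eq:labels}, the last three terms of \eqref{eq:decomp} have total norm at most a constant times
\[
\tau^r+\tau\theta+\sqrt{\log(2/\delta)/m}+\eta_2 .
\]
Since $\tau\theta=\tau^s(\eta_0+\eta_1+\eta_2)$, adding \eqref{eq:noise} proves \eqref{eq:main} with probability at least $1-C\delta$. Replacing $\delta$ by $\delta/C$ changes only the constants.\qed

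\subsection{Proof of Corollary \ref{cor:rates}}

We have $\Nt(\tau^2)\lesssim\tau^{-1/\alpha}$. For $\alpha>\frac12$ this follows by comparison with an integral, and for $\alpha=\frac12$ from $\sum_\ell\sigma_\ell^2\le\kappa^2$.

(i) Write $\varepsilon=\varepsilon_\delta$ and put
\[
\tau_0=\big(\sqrt{C_0}\,(\varepsilon+\eta_2)\big)^{\frac1{1-s}},\qquad\tau_1=m^{-\frac\alpha{2\alpha r+1}},\qquad\tau_2=(m\varepsilon^2)^{-\frac\alpha{1+2\alpha s}}.
\]
If $\tau_0>1$, take $\lambda=1$. The error is then at most $(1+\kappa T)M$, while $\mathcal R(\varepsilon)\gtrsim1$. Otherwise take $\lambda=\tau^2$ with $\tau=\max\{\tau_0,\min\{\tau_1,\tau_2\}\}$, so that \eqref{eq:lambda} holds. The decreasing function $m^{-1/2}\tau^{-1/(2\alpha)}$ equals $\tau_1^r$ at $\tau_1$ and $\tau_2^s\varepsilon$ at $\tau_2$. Also $\tau_0^s\varepsilon\le\tau_0$. Hence
\[
m^{-1/2}\tau^{-\frac1{2\alpha}}+\tau^r+\tau^s\varepsilon+\eta_2\lesssim\tau_1^r+\tau_2^s\varepsilon+\tau_0^{\bar r}+\eta_2 .
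\]
Here $\tau_2^s\varepsilon=(m^{-\alpha s}\varepsilon)^{1/(1+2\alpha s)}$ is at most the third term of $\mathcal R^-(\varepsilon)$, and $\tau_0^{\bar r}\lesssim\varepsilon^{\bar r/(1-s)}+\eta_2^{\bar r/(1-s)}$. The right side is therefore $O(\mathcal R(\varepsilon))$.

(ii) The inequality $N\ge m^\zeta$ is equivalent to
\begin{equation}\label{eq:equiv}
\eta_1\le\tau_1^{\max\{r,1\}-s},\qquad\eta_2\le\tau_1^{\max\{r,1-s\}}.
\end{equation}
The condition on $r$ says that $\alpha(\max\{r,1\}-s)/(2\alpha r+1)<\frac12$. Thus $\eta_0\le\tau_1^{\max\{r,1\}-s}$ for large $m$. For such $m$ the choice $\lambda=4C_0^2\tau_1^2$ satisfies \eqref{eq:lambda}, and every term of \eqref{eq:main} is $O(\tau_1^r)$.\qed

\subsection{Proof of Theorem \ref{th:exp}}

Draw one more observation, with index $m+1$. In this proof vectors carry the Euclidean norm. For $n\in\{m,m+1\}$ let $G_n=\frac1m[K(\hat u_i,\hat u_j)]_{i,j\le n}$, $\mathbf f=(f_\rho(u_i))_{i\le n}$ and
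\[
\mathcal B_n=\min_a\big\{|\mathbf f-G_na|^2+\lambda|a|^2\big\},\qquad
\mathcal V_n=\operatorname{Tr}\big[G_n(\lambda I+G_n^\top G_n)^{-1}G_n^\top\big].
\]
We first show that
\begin{equation}\label{eq:BV}
\E\mathcal B_n\lesssim m\lambda^r,\qquad\E\mathcal V_n\lesssim\Nt(\lambda)+1.
\end{equation}

Let $g=\psi^\top\Sigma^{-1}z_0$, so that $L_Kg=f_d$ and $\|g\|_\rho\le c_\rho\tau^{r-1}$. Take $a_j=g(u_j)$. Then $f_\rho(u_i)-(G_na)_i$ is the sum of $(f_\rho-f_d)(u_i)$ and the two terms
\[
f_d(u_i)-\frac1m\sum_{j\le n}K(u_i,u_j)g(u_j),\qquad\frac1m\sum_{j\le n}\big(K(u_i,u_j)-K(\hat u_i,\hat u_j)\big)g(u_j).
\]
The first of these has second moment $O(\|g\|_\rho^2/m)$. Indeed, given $u_i$, its summands with $j\ne i$ are independent with mean $f_d(u_i)$, and every summand is bounded by $\kappa|g(u_j)|$. The second has second moment $O(N^{-h}\|g\|_\rho^2)$, by Assumption \ref{a:holder} and conditioning on $x_1,\dots,x_n$. Both moments are $O(\lambda\|g\|_\rho^2)=O(\lambda^r)$, which proves the bound on $\E\mathcal B_n$.

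The matrix $G'=\frac1m[\phi(u_i)^\top\Sigma\psi(u_j)]_{i,j\le n}$ has rank at most $d$. The Eckart--Young theorem gives $\mathcal V_n\le d+\lambda^{-1}\|G_n-G'\|_\HS^2$, and
\[
\E\|G_n-G'\|_\HS^2\lesssim N^{-h}+\sum_{\ell>d}\sigma_\ell^2+\frac1m\E Q(u_1,u_1)^2 .
\]
By Bessel's inequality $|\Sigma\psi(u)|\le\kappa$. So $|Q(u,u)|\le\kappa(1+|\phi(u)|)$ and $\E Q(u_1,u_1)^2\le2\kappa^2(1+d)$. Together with \eqref{eq:d} and the lower bound on $\lambda$, this proves \eqref{eq:BV}.

Let $a(e_j)$ be the ridge solution for the matrix $G_n$ and the label vector $e_j$. Direct substitution gives
\begin{equation}\label{eq:trace}
\sum_j\big(|G_na(e_j)|^2+\lambda|a(e_j)|^2\big)=\mathcal V_n.
\end{equation}
Now take $n=m+1$ and let $\Lambda_i(\mathbf y)=(G_na^{-i})_i$. This is the value at $\hat u_i$ of the estimator \eqref{eq:alg} trained on the other $m$ observations. It is linear in $\mathbf y$ and does not involve $y_i$. Averaging over the label noise,
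\[
\E\sum_i\big(f_\rho(u_i)-\Lambda_i(\mathbf y)\big)^2\le\E\sum_i\big(f_\rho(u_i)-\Lambda_i(\mathbf f)\big)^2+M^2\,\E\sum_j\sum_{i\ne j}\Lambda_i(e_j)^2 .
\]
Proposition \ref{prop:loo} with labels $\mathbf f$ bounds the first sum by $C\mathcal B_n$. With labels $e_j$, together with \eqref{eq:trace}, it bounds the double sum by $C\mathcal V_n$. By exchangeability,
\begin{equation}\label{eq:noisytest}
\E\big(f_\rho(u_{m+1})-f_{\hat D}(\hat u_{m+1})\big)^2\lesssim\lambda^r+(\Nt(\lambda)+1)/m.
\end{equation}

Finally, $|f_{\hat D}(u_{m+1})-f_{\hat D}(\hat u_{m+1})|^2\le\kappa^2\Delta_{m+1}^{2h_2}|\hat a|^2/m$. The variable $\Delta_{m+1}$ is independent of $\hat a$, and $\E\Delta_{m+1}^{2h_2}\lesssim\lambda$. By linearity and \eqref{eq:trace}, $\lambda\E|\hat a|^2\le\E\mathcal B_m+M^2\E\mathcal V_m$. Thus \eqref{eq:noisytest} also holds with $u_{m+1}$ in place of $\hat u_{m+1}$, which is the assertion.\qed

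\subsection{Proof of Theorem \ref{th:lower}}

It suffices to give one family for each term of the lower bound, and then to select the family belonging to the largest term. It also suffices to verify the assumptions with some constants independent of $m$ and $N$. The prescribed constants are then reached by multiplying $k$, $K$ and $y$, in this order, by small fixed factors.

We take $\mathcal X$ finite and $k(\xi,\xi')=\mathbf 1\{\xi=\xi'\}$, so that $X_\mu$ is the probability simplex with the Euclidean distance. Labels take the values $\pm4$, and their conditional mean is always bounded by $3$. For $x\in X_\mu$ let
\[
b_x(u)=(1-\|u-x\|/\varrho)_+,
\]
where $\varrho=\frac14$ if $x$ is a Dirac measure and $\varrho=\frac1{4\sqrt N}$ otherwise. We write $b_i$ for $b_{\delta_i}$. The following elementary fact is used repeatedly.
\begin{quote}
$(*)$ Let the centers $x$ have a common radius $\varrho$ and be $2\varrho$-separated. Let $V_x$ be vectors of norm at most $\beta$ in a normed space. Then $u\mapsto\sum_xb_x(u)V_x$ is bounded by $\beta$, and for every $h'\in(0,1]$ it is $h'$-H\"older with constant $2\beta\varrho^{-h'}$.
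\end{quote}

\medskip\noindent\emph{Step 1: the term in $h_2$.}
Apply Lemma \ref{lem:hide} with $\Omega=\{\pm1\}$ and put $\chi=\sum_\omega\sum_{x\in\mathcal C_\omega}\omega\,b_x$. By $(*)$, its $h_2$-H\"older constant is at most $8/\eta_2$. To generate an input, draw a sign $\omega$ and then draw $x$ uniformly from $\mathcal C_\omega$, so that $\chi(x)=\omega$. We use kernels $K(u,v)=\varphi(u)$. For these, $\sigma_1=\|\varphi\|_\rho$, $\psi_1=1$, $\|K(\cdot,v)\|_{0,s}=\sigma_1^{1-s}$, and a constant function $t$ has $\|t\|_{1,s}=\sigma_1^{-s}|t|$.

If $r\le1-s$, let $\sigma=\eta_2^{1/(1-s)}$ and $\varphi=\sigma\chi$. Let $\omega$ be uniform, and take the two regression functions $f_\pm=\pm\sigma^r\chi$. If $r>1-s$, let $\varphi=2+\eta_2\chi$. Take two laws with $\E_\pm\omega=\pm\frac12$ and $f_\pm=\varphi/(2\pm\eta_2/2)$. The formulas above verify all the assumptions in both cases.

The bag is independent of $\omega$, and the label depends on $x$ only through $\omega$. So the label is independent of the bag. Its mean is the same under the two laws, and hence so is the distribution of $\hat D$. The two marginals have density ratio in $[\frac13,3]$, and on their support $|f_+-f_-|\ge\frac14\eta_2^{\min\{r/(1-s),1\}}$. Every estimator therefore has an error of this order with probability at least $\frac12$ under one of the laws.

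\medskip\noindent\emph{Step 2: the other terms of $\mathcal R^-$.}
Let $n$ be a power of two, let $H$ be an $n\times n$ Hadamard matrix with columns $H_j$, and put $\sigma=n^{-\alpha}$. Then $n\sigma^{2-2s}\le1$. Let $\Omega=\{\pm1\}^n$ and $\mathcal X=\{0,1,\dots,n\}\sqcup\mathcal X'$. We use two variants:
\begin{enumerate}
\item[(A)] $\mathcal X'$ and $\mathcal C_\omega$ come from Lemma \ref{lem:hide}, $\nu=\frac12$ and $\beta=\sigma^s\eta_1$;
\item[(B)] $\mathcal X'=\Omega$, $\mathcal C_\omega=\{\delta_\omega\}$, $\nu=\frac1{2m}$ and $\beta=\sigma^s$.
\end{enumerate}
Let $t=2$ in variant (A) when $r>1$, and let $t=0$ otherwise. Write $\varphi_\omega=\sum_{i=1}^n\omega_ib_i$, let $\mathbf 1=(1,\dots,1)$, and define
\[
K(\cdot,v)=2\sigma\sqrt n\sum_{j=1}^nb_j(v)\varphi_{H_j}+t\big(1-\varphi_{\mathbf 1}(v)\big)\varphi_{\mathbf 1}+\beta\sum_{\omega'\in\Omega}\sum_{x\in\mathcal C_{\omega'}}b_x(v)\varphi_{\omega'} .
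\]
The marginal of $\rho_\omega$ puts mass $\frac1{2n}$ on each of $\delta_1,\dots,\delta_n$, mass $\nu$ uniformly on $\mathcal C_\omega$, and mass $\frac12-\nu$ on $\delta_0$.

Fix $\omega$ and put $\Gamma=t\varphi_{\mathbf 1}+\beta\varphi_\omega$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{b_1,\dots,b_n\}$. The functions $\varphi_{H_j}$ are orthogonal with squared norm $\frac12$, so
\[
L_KL_K^*=\sigma^2\Pi+\nu\,\Gamma\otimes\Gamma .
\]
Thus $\sigma_1^2=\sigma^2+\nu\|\Gamma\|_\rho^2\lesssim1$, $\phi_1=\Gamma/\|\Gamma\|_\rho$, and $\sigma_2=\dots=\sigma_n=\sigma$. In particular Assumption \ref{a:decay} holds, and $|\phi_1|\le3\sqrt2$.

We check the conditions on $K$. On the range of $\Pi$ we have $\|\cdot\|_{0,s}\le\sigma^{-s}\|\cdot\|_\rho$. Hence
\[
\|2\sigma\sqrt n\,\varphi_{H_j}\|_{0,s}\le2,\qquad\|\beta\varphi_{\omega'}\|_{0,s}\le\beta\sigma^{-s},
\]
and $\beta\sigma^{-s}$ equals $\eta_1$ in (A) and $1$ in (B). If $t=2$, then $\sigma_1\ge\frac12$ and $\|t\varphi_{\mathbf 1}\|_{0,s}\le\sigma_1^{-s}\|\Gamma\|_\rho+\beta\sigma^{-s}\lesssim1$. By $(*)$, the map $v\mapsto K(\cdot,v)$ is bounded and $h_1$-H\"older in $\|\cdot\|_{0,s}$, with constants $O(1)$. The same holds in the supremum norm. Next, $K(u,\cdot)=\sum_ib_i(u)K(\delta_i,\cdot)$, and since $\sum_\ell\phi_\ell(\delta_i)^2=2n$,
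\[
\|K(\delta_i,\cdot)\|_{1,s}^2=\sum_\ell\sigma_\ell^{2-2s}\phi_\ell(\delta_i)^2\le18\sigma_1^{2-2s}+2n\sigma^{2-2s}\lesssim1.
\]
Applying $(*)$ in the variable $u$ gives the second line of Definition \ref{def} and Assumption \ref{a:holder}. It also bounds the mixed difference by $C\|u-u'\|^{h_2}\|v-v'\|^{h_1}$. This gives the third line, because the simplex has diameter $\sqrt2$.

Take the regression function $f_\omega=\gamma\Gamma/\beta$, where
\[
\gamma=\min\{\sqrt{n/m},\gamma_0\},\qquad\gamma_0=\begin{cases}\beta,&t=2,\\ \max\{\sigma,\sqrt\nu\,\beta\}^r,&t=0.\end{cases}
\]
Then $|f_\omega|\le3$, $f_\omega$ is a multiple of $\phi_1$, and $\sigma_1^{-r}\|f_\omega\|_\rho\lesssim1$. So Assumption \ref{a:source} holds.

In (A), an observation with input in $\mathcal C_\omega$ has a law that does not depend on $\omega$, by Lemma \ref{lem:hide} and because $f_\omega$ vanishes there. In (B), we condition on the event that no input lies in $\mathcal C_\omega$, which has probability $(1-\nu)^m\ge\frac12$. In both variants, flipping $\omega_i$ then affects the data only by changing the mean label at $\delta_i$ by $2\gamma$. The Kullback--Leibler divergence between the two laws of $\hat D$ is $O(m\gamma^2/n)=O(1)$.

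Given $\hat f$, let $\hat\omega_i$ be the sign of $\hat f(\delta_i)-\gamma t/\beta$, with ties broken arbitrarily. Let $Z\in[0,1]$ be the fraction of indices with $\hat\omega_i\ne\omega_i$. Assouad's lemma \cite[Theorem 2.12]{Tsybakov} states that, when neighbouring laws have bounded divergence, $\E Z\ge c$ for some $\omega$. Then $Z\ge c/2$ with probability at least $c/2$. Since $\|\hat f-f_\omega\|_\rho^2\ge\gamma^2Z/2$, the error is at least a constant multiple of $\gamma$ with probability bounded below.

It remains to choose $n$. In (B), $n\asymp m^{1/(2\alpha r+1)}$ gives $\gamma\gtrsim m^{-\alpha r/(2\alpha r+1)}$. Furthermore, $\gamma_0\gtrsim(n^{-\alpha s}\varepsilon)^{\bar r}$ holds in (A) with $\varepsilon=\eta_1$, and in (B) with $\varepsilon=m^{-1/2}$ if $r\le1$. When $m\varepsilon^{2\bar r}>1$, the choice $n\asymp(m\varepsilon^{2\bar r})^{1/(1+2\alpha s\bar r)}$ gives
\[
\gamma\gtrsim m^{-1/2}(m\varepsilon^{2\bar r})^{\frac1{2(1+2\alpha s\bar r)}}=(m^{-\alpha s}\varepsilon)^{\frac{\bar r}{1+2\alpha s\bar r}}.
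\]
When $m\varepsilon^{2\bar r}\le1$, which includes the case $\varepsilon=m^{-1/2}$ with $r>1$, this expression is at most $m^{-1/2}$ and is dominated by the first term of $\mathcal R^-$. This proves the bound in (i).

Recall that $\tau_1=m^{-\alpha/(2\alpha r+1)}$. The relation $\mathcal R^-(\varepsilon_*)=O(\tau_1^r)$ is equivalent to
\[
\eta_1+m^{-1/2}=O\big(\tau_1^{\max\{r,1\}-s}\big),\qquad\eta_2=O\big(\tau_1^{\max\{r,1-s\}}\big).
\]
Comparison with \eqref{eq:equiv} gives the last assertion of (i).

\medskip\noindent\emph{Step 3: the last term of $\mathcal R$.}
First let $\mathcal X=\{0,1\}$, with mass $\nu=\frac1{2m}$ on $\delta_1$ and the rest on $\delta_0$. Let $\sigma=\nu^{1/(2-2s)}$, $K(u,v)=\sigma^sb_1(v)$ and $f_\rho=\sigma^r$. Then $\sigma_1=\sigma$, $\phi_1=1$, $\|K(\cdot,v)\|_{0,s}=b_1(v)$ and $\|K(u,\cdot)\|_{1,s}=\sigma^{1-s}$, so the assumptions hold. With probability at least $\frac12$ all the sampled sections vanish, and the error is $\sigma^r\asymp m^{-r/(2-2s)}$. This settles the part of the last term involving $m$ when $r\le1$. For $r>1$ that part is at most $m^{-1/2}$.

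Next let $\mathcal X=\{1\}\sqcup\mathcal X'$ with $|\mathcal X'|=2N$, and let $x$ be uniform on $\mathcal X'$. Put mass $\frac12$ on each of $\delta_1$ and $x$. Let
\[
\sigma=\eta_1^{1/(1-s)},\qquad\varphi=2b_1-1,\qquad\chi=1-2b_x,\qquad K(u,v)=1+\sigma\varphi(u)\chi(v).
\]
Both $\{1,\varphi\}$ and $\{1,\chi\}$ are orthonormal, so the singular values are $1$ and $\sigma$. The function $\sigma^{1-s}\chi$ has $h_1$-H\"older constant $O(1)$, so $K$ satisfies Assumption \ref{a:holder} and has order $s$.

A sample of size $N$ from $x$ misses at least $N$ atoms. Its empirical measure is therefore at distance at least $\frac1{2\sqrt N}$ from $x$. Hence $\chi(\hat u_j)=1$ for all $j$, and the sampled sections span the line through $1+\sigma\varphi$. Take $f_\rho=\sigma^r\varphi$ if $r\le1$, and $f_\rho=1$ if $r>1$. Assumption \ref{a:source} holds, and the distance from $f_\rho$ to that line is $\sigma^{\bar r}/\sqrt{1+\sigma^2}$. This proves (ii).\qed

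\medskip
The marginals above have finite support, whereas \cite{MSG} assumes full support. This makes no difference. In each example $K$ has finite rank equal to that of $L_K$. Hence the relevant norms and the law of $\hat D$ vary continuously when a small multiple of a fully supported measure is mixed into the marginal.

\subsection{Proof of Corollary \ref{cor:minimax}}

The kernel has order $0$. For $r\le1$, apply Theorem \ref{th:exp} with $\lambda=\max\{m^{-2\alpha/(2\alpha r+1)},m^{-1},N^{-h}\}$, followed by Markov's inequality. For $r>1$, apply Corollary \ref{cor:rates}(i) and note that $\sqrt{\log(2m/\delta)/m}\le C_\delta m^{-\alpha r/(2\alpha r+1)}$. For $s=0$ the stated rate has the order of $\mathcal R^-(\varepsilon_*)$, so Theorem \ref{th:lower}(i) gives optimality.\qed

\section{Appendix}

We prove the auxiliary results of Section \ref{sec:prelim} and the claims of Example \ref{ex}.

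\subsection{Proof of Proposition \ref{prop:matrix}}

Let $\Phi,\Psi,E,F$ be defined like $\hat\Phi,\hat\Psi,\hat E,\hat F$, with $u_i$ in place of $\hat u_i$. We first prove the bounds for these operators and then perturb them. The hypotheses are symmetric under exchanging the arguments of $K$, so the bounds on $\Phi^*\Phi$ and $E^*\Phi$ follow from those on $\Psi^*\Psi$ and $E\Psi$.

\medskip\noindent\emph{Step 1: the columns.}
The vectors $(\psi(u_j),\tau^{-1}Q(\cdot,u_j))\in\R^d\oplus L^2$ are i.i.d., with norm $O(p)$ by Lemma \ref{lem:point}. Since $L_Q\psi_\ell=0$ for $\ell\le d$, their second moment operator is $I\oplus\tau^{-2}L_QL_Q^*$, which has norm at most one. Its empirical counterpart has diagonal blocks $\Psi^*\Psi$ and $\tau^{-2}FF^*$, and off-diagonal block $\tau^{-1}F\Psi$. As $p\eta_0\le\theta\le1$, Lemma \ref{lem:tools}(b) gives, with high probability,
\begin{equation}\label{eq:step1}
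\|\Psi^*\Psi-I\|\lesssim\theta,\qquad\|F\|\lesssim\tau,\qquad\|F\Psi\|\lesssim\tau\theta.
\end{equation}
By Lemma \ref{lem:tools}(a) and \eqref{eq:d}, with high probability,
\[
\|F\|_\HS^2=\frac1m\sum_j\|Q(\cdot,u_j)\|_\rho^2\lesssim\sum_{\ell>d}\sigma_\ell^2+\tau^2p^2\eta_0^2\lesssim\tau^2(\Nt(\lambda)+1).
\]

\medskip\noindent\emph{Step 2: the matrix.}
Let $(u_j')$ be an independent copy of $(u_j)$. Let $\Psi'$ and $F'$ be built from it, so that they satisfy \eqref{eq:step1} with high probability. Put $E'=\frac1m[Q(u_i,u_j')]_{i,j}$ and $\xi_i=(Q(u_i,u_j'))_j\in\R^m$. Then $\|E'a\|_m^2=\frac1m\sum_i\langle\xi_i,a\rangle_m^2$.

Condition on $u_i$ and apply Lemma \ref{lem:tools}(a) at level $\delta/m$. By Lemma \ref{lem:point} and a union bound, with high probability
\[
\|\xi_i\|_m^2\le C(\tau^2p^2+\tau^2p^4\eta_0^2)\le C_1\tau^2p^2\qquad\text{for all }i.
\]
Let $\tilde\xi_i=\xi_i\mathbf 1\{\|\xi_i\|_m^2\le C_1\tau^2p^2\}$. Given $(u_j')$, these vectors are i.i.d.\ and satisfy
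\[
\E\big[\langle\tilde\xi_i,a\rangle_m^2\mid(u_j')\big]\le\|F'a\|_\rho^2\qquad(a\in\R^m).
\]
Apply Lemma \ref{lem:tools}(b) conditionally, first to $\tilde\xi_i$ and then to $(\Psi')^*\tilde\xi_i$. With high probability no truncation occurs, and
\begin{align*}
\|E'\|^2&\lesssim\|F'\|^2+\tau^2p^2\eta_0^2\lesssim\tau^2,\\
\|E'\Psi'\|^2&\lesssim\|F'\Psi'\|^2+\|\Psi'\|^2\tau^2p^2\eta_0^2\lesssim\tau^2\theta^2 .
\end{align*}

The diagonal parts of $E$ and $E'$ have norm $O(\tau p^2/m)=O(\tau\theta^2)$, and $\|\Psi\|+\|\Psi'\|\lesssim1$. Deleting or restoring these diagonals therefore does not affect the bounds. Apply Lemma \ref{lem:tools}(c), in the respective operator norms, to
\[
H_{ij}(u,v)=m^{-1}Q(u,v)\,e_ie_j^\top\qquad\text{and}\qquad H_{ij}(u,v)=m^{-1}Q(u,v)\,e_i\psi(v)^\top .
\]
We obtain $\|E\|\lesssim\tau$ and $\|E\Psi\|\lesssim\tau\theta$ with high probability.

\medskip\noindent\emph{Step 3: the second stage.}
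By Lemma \ref{lem:point} and \eqref{eq:bags},
\[
\|\hat\Phi-\Phi\|_\HS\lesssim p\eta_2\le\theta,\qquad\|\hat\Psi-\Psi\|_\HS\lesssim p\eta_1\le\theta,\qquad\|\hat F-F\|_\HS\lesssim\tau p\eta_1\le\tau\theta .
\]
Write $\hat E-E=E_1+E_2+E_3$. Here $mE_1$ has entries $Q(u_i,\hat u_j)-Q(u_i,u_j)$, $mE_2$ has entries $Q(\hat u_i,u_j)-Q(u_i,u_j)$, and $mE_3$ contains the mixed differences.

Given $(u_i,\hat u_i)$, the squared entries in row $i$ of $mE_2$ with $j\ne i$ are independent, with mean $O(\tau^2p^2\Delta_i^{2h_2})$. All squared entries of this row, including the diagonal one, are $O(\tau^2p^4\Delta_i^{2h_2})$. By Lemma \ref{lem:tools}(a) at level $\delta/m$ and $p\eta_0\le1$, with high probability their average is $O(\tau^2p^2\Delta_i^{2h_2})$ for every $i$. Then \eqref{eq:bags} gives $\|E_2\|_\HS\lesssim\tau p\eta_2$. In the same way $\|E_1\|_\HS\lesssim\tau p\eta_1$. The last bound of Lemma \ref{lem:point}, \eqref{eq:bags} and $\eta_1,\eta_2\le\theta\tau^{1-s}$ give
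\[
\|E_3\|_\HS\lesssim(\eta_1\eta_2)^{\frac1{2-2s}}+\tau p^2\eta_1\eta_2\le\tau\theta^{\frac1{1-s}}+\tau\theta^2\le2\tau\theta .
\]
Thus $\|\hat E-E\|\lesssim\tau\theta$. All assertions now follow from the triangle inequality. For instance,
\[
\|\hat E\hat\Psi\|\le\|E\Psi\|+\|\hat E-E\|\,\|\hat\Psi\|+\|E\|\,\|\hat\Psi-\Psi\|\lesssim\tau\theta .
\]
\qed

\subsection{Proof of Proposition \ref{prop:det}}

We have $\hat\Phi^*\hat\Phi\succeq\frac12I$ and $\|W^{1/2}a\|_m^2=\|\hat Ga\|_m^2+\tau^2\|a\|_m^2$. So \eqref{eq:split} and \eqref{eq:tail} give
\[
|\Sigma\hat\Psi^*a|\le\sqrt2\big(\|\hat Ga\|_m+\|\hat Ea\|_m\big)\lesssim\|W^{1/2}a\|_m .
\]
Hence $J\Sigma\hat\Psi^*W^{-1/2}$ has norm $O(1)$ and rank at most $d$. Since $\|W^{-1/2}\|\le\tau^{-1}$, \eqref{eq:compare} follows from \eqref{eq:split}, \eqref{eq:tail} and \eqref{eq:d}.

For $1\le j\le2T$ put $z_j=\Sigma^{-j}z_0$. Assumption \ref{a:source} and $\tau<\sigma_\ell\le\kappa$ for $\ell\le d$ give
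\begin{equation}\label{eq:z}
\tau|z_{j+1}|\le|z_j|,\qquad\tau|z_1|\lesssim\tau+\tau^r,\qquad\tau^{2T}|z_{2T}|\le c_\rho\tau^r .
\end{equation}
Define
\[
w_j=\hat\Psi(\hat\Psi^*\hat\Psi)^{-1}z_j\quad(j\text{ odd}),\qquad w_j=\hat\Phi(\hat\Phi^*\hat\Phi)^{-1}z_j\quad(j\text{ even}),
\]
and take $w=w_1$. By \eqref{eq:split}, $\hat Aw-Jz_0=\hat Fw$ and $\hat Gw-\hat\Phi z_0=\hat Ew$. By \eqref{eq:cross} and \eqref{eq:z}, both have norm $O(\tau\theta|z_1|)=O(\tau\theta+\tau^r)$.

For odd $j<2T$ we have $\hat G^*w_{j+1}=\hat\Psi z_j+\hat E^*w_{j+1}$. By \eqref{eq:gram} and \eqref{eq:cross}, the vector $\xi_j=w_j-\hat G^*w_{j+1}$ satisfies
\[
\|\xi_j\|_m\lesssim\theta|z_j|+\tau\theta|z_{j+1}|\lesssim\theta|z_j|.
\]
For even $j<2T$ the same bound holds for $\xi_j=w_j-\hat Gw_{j+1}$. Let $\Pi_j=\hat G^*\hat G\hat G^*\cdots$ be the alternating product with $j$ factors, and let $\Pi_0=I$. Successive substitution gives
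\[
w=\sum_{j=1}^{2T-1}\Pi_{j-1}\xi_j+\Pi_{2T-1}w_{2T}.
\]
By the singular value decomposition of $\hat G$, for $1\le j\le2T$,
\[
\|W^{1/2}P^T\Pi_{j-1}\|\le\sup_{t\ge0}\tau^{2T}t^{j-1}(\tau^2+t^2)^{\frac12-T}\le\tau^j .
\]
Using \eqref{eq:z} once more,
\[
\|W^{1/2}P^Tw\|_m\lesssim\theta\sum_{j<2T}\tau^j|z_j|+\tau^{2T}|z_{2T}|\lesssim\tau\theta+\tau^r .
\]
\qed

\subsection{Proof of Proposition \ref{prop:loo}}

Let $\tau=\sqrt\lambda$, $b=(\mathbf y-Ga)/\tau$ and $z=(b,a)$. The normal equations read
\[
Zz=(\mathbf y,0),\qquad Z=\begin{pmatrix}\tau I&G\\-G^\top&\tau I\end{pmatrix}.
\]
Let $z^{-i}$ be the corresponding vector for the reduced problem, with zeros in the two coordinates of index $i$. Put $\xi=Z(z-z^{-i})$. The reduced equations show that $\xi$ vanishes outside these two coordinates, and the first of them equals $y_i-(Ga^{-i})_i$. The symmetric part of $Z$ is $\tau I$, so
\[
\tau|z-z^{-i}|^2=\langle\xi,z-z^{-i}\rangle=\langle\xi,z\rangle\le|\xi|\,(b_i^2+a_i^2)^{1/2}.
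\]
Each row of $Z$ has squared norm at most $\lambda+(m+1)\kappa^2/m^2\le(1+2\kappa^2)\lambda$. Since only two rows contribute to $\xi$,
\[
|\xi|^2\le2(1+2\kappa^2)\lambda|z-z^{-i}|^2\le2(1+2\kappa^2)\tau\,|\xi|\,(b_i^2+a_i^2)^{1/2}.
\]
Thus $|\xi|^2\le4(1+2\kappa^2)^2\lambda(b_i^2+a_i^2)$, which proves the claim.\qed

\subsection{Proof of Lemma \ref{lem:point}}

Write $K(\cdot,v)=L_0^sg$ and $K(u,\cdot)=L_1^sg'$ with $\|g\|_\rho,\|g'\|_\rho\le\kappa$. Then
\[
\psi_\ell(v)=\sigma_\ell^{s-1}\langle g,\phi_\ell\rangle_\rho,\qquad\phi_\ell(u)=\sigma_\ell^{s-1}\langle g',\psi_\ell\rangle_\rho .
\]
Since $\sigma_\ell>\tau$ for $\ell\le d$ and $s\le\frac12$, Bessel's inequality gives
\[
|\psi(v)|\le p\|g\|_\rho,\qquad|\phi(u)^\top\Sigma\psi(v)|\le\tau p^2\|g\|_\rho\|g'\|_\rho .
\]
The function $Q(\cdot,v)$ is the projection of $L_0^sg$ onto $\{\phi_1,\dots,\phi_d\}^\perp$. Its norm is therefore at most $\tau^s\|g\|_\rho=\tau p\|g\|_\rho$. As $|K|\le\kappa$ and $\tau p^2\ge1$, the first line of the lemma follows.

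For the remaining bounds, represent the differences of sections in the same way, with $\|g\|_\rho\le\kappa\varpi_1$ or $\|g'\|_\rho\le\kappa\varpi_2$ or both. The corresponding differences of $K$ itself are bounded by Assumption \ref{a:holder} and the last line of Definition \ref{def}.\qed

\subsection{Proof of Lemma \ref{lem:hide}}

We use Shamir's construction \cite{Shamir}. Choose a prime $q>\max\{2N,|\Omega|\}$, regard $\Omega$ as a subset of $\mathbb F_q$, and let $\mathcal X'=\{1,\dots,2N\}\times\mathbb F_q$. For a polynomial $\pi$ over $\mathbb F_q$ of degree at most $N$, let $x_\pi$ be uniform on the graph $\{(j,\pi(j)):1\le j\le2N\}$. Put $\mathcal C_\omega=\{x_\pi:\pi(0)=\omega\}$.

Two distinct polynomials agree at no more than $N$ points, so their graphs have a symmetric difference of size at least $2N$. This gives the distance $\sqrt{2N}/(2N)$. A sample from $x_\pi$ consists of $N$ independent uniform indices and the values of $\pi$ there. Given $\pi(0)$, the values of a uniform $\pi$ at any $N$ or fewer distinct nonzero points are independent and uniform, by interpolation. The law of the sample therefore does not depend on $\pi(0)$.\qed

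\subsection{Proof of the claims in Example \ref{ex}}

Identify the affine hull of the simplex with $\R^n$ and write $K(u,v)=\Theta(u-v)$. The function $\Theta$ is bounded and Lipschitz. Its Fourier transform is a multiple of $|\xi|^{-n/2-1}J_{n/2+1}(\varrho|\xi|)$, where $J_{n/2+1}$ is the Bessel function. By the Bessel asymptotics, this transform is $O(|\xi|^{-(n+3)/2})$ and is not integrable for $n\ge3$. Up to a constant factor, $L_K$ is a compression of convolution by $\Theta$ on a large torus. Hence $\sigma_\ell=O(\ell^{-(n+3)/(2n)})$.

Suppose that $\sum_\ell\sigma_\ell<\infty$. Let $\chi\ge0$ be smooth and positive exactly on the open inscribed ball, and put $\chi_\xi(u)=\chi(u)e^{\mathrm i\xi\cdot u}$. By the singular value expansion, the Cauchy--Schwarz inequality and Plancherel's theorem, $\xi\mapsto\langle L_K\chi_\xi,\chi_\xi\rangle_\rho$ is integrable. This function is a multiple of the Fourier transform of $\Theta\Xi$, where $\Xi(w)=\int\chi(v+w)\chi(v)\,dv$ is smooth and positive on the support of $\Theta$. Multiplying $\Theta\Xi$ by a smooth compactly supported function equal to $1/\Xi$ on that support shows that $\Theta$ has an integrable Fourier transform, a contradiction. Finally, \eqref{eq:struct} would imply $\sum_\ell\sigma_\ell<\infty$ by integration, so it fails.\qed

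\end{document}
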